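\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\Ym}{\mathbb Y}
\newcommand{\Ybf}{\mathbf Y}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Sharp limits on the response dimension for feature screening via multivariate ranks in a Gaussian model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Screening by the multivariate rank distance correlation (MrDc-SIS) was proposed for a response of fixed dimension $q$. We determine how far $q$ can grow with the sample size $n$ when the response is standard Gaussian and one of $p$ scalar predictors has correlation $\rho$ with a random direction of it. No reference grid allows the sure screening guarantee to extend beyond $q$ of order $\log n$. For a Monte Carlo grid with $\log n\ll q\ll n$ and $\rho^2\log n\to0$, ranking shrinks the signal by a factor asymptotic to $2\pi\log n/(3q)$. If also $\log n\ll\log p\ll\min(\sqrt n,q/\log^2n)$, rank consistency has the sharp boundary $\rho^2=(2\pi/\sqrt{30})\,q^{3/2}\sqrt{\log p}/(n\log n)$. The same exponents hold for Sobol' grids when $q$ is a power of $n$ below $n^{1/7}$. Finally, for $q,\log p\gg\log n$, the sharp boundary among all procedures that see the response only through a ranking is $\rho^2=q\log p/(n\log n)$. It is attained by the optimal transport ranks of a random projection.
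\end{abstract}

\end{frontmatter}

\section{Introduction}

Studies with a very large number of predictors often record many outcomes as well, for instance the expression levels of all genes in a pathway. Marginal screening, introduced by Fan and Lv \cite{FL}, shortens the list of predictors before a model is fitted. Li et al.\ \cite{LZZ} based it on distance correlation, which allows a vector response.

Optimal transport gives distribution-free versions of such statistics. Deb and Sen \cite{DS} and Shi et al.\ \cite{SDH} computed distance covariance after matching the observations to a fixed grid. Zhao and Fu \cite{ZF} built the screening method MrDc-SIS on the statistic of \cite{DS}, with a Sobol' grid. They state sure screening and rank consistency for population scores of order $n^{-\kappa}$, $\kappa<1/2$. They also note that Sobol' sequences are available in more than twenty thousand dimensions, but their theory keeps the response dimension $q$ fixed. It is natural to ask how far this restriction can be relaxed.

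Earlier work does not settle the question. Deb et al.\ \cite{DBS} proved lower bounds on the Pitman efficiency of transport rank tests that do not vanish in high dimension, but the dimension is fixed before $n\to\infty$. Empirical transport maps converge slowly in high dimension \cite{DGS}, yet those efficiency bounds show that slow convergence need not cost power. Ghosh et al.\ \cite{GSBG} recently found that the two-sample rank energy test performs poorly in high dimension, and explained this by the concentration of distances. For raw data, distance covariance in growing dimension is close to a sum of squared covariances \cite{ZZYS}. We are not aware of an earlier signal boundary for transport ranks when $n$ and $q$ grow together.

In this article, we find such boundaries in a model with a standard Gaussian response and one active scalar predictor. 1) For every grid, the sure screening statement of \cite{ZF} cannot be extended to $q$ above a constant multiple of $\log n$. 2) For weak correlation and a Monte Carlo grid with $\log n\ll q\ll n$, the sample score retains only the fraction $2\pi\log n/(3q)$ of the population score. 3) For a range of ultrahigh $p$, this gives the boundary for rank consistency with its exact constant. On a Monte Carlo grid the boundary exceeds every possible correlation once $q\geqslant n^{2/3+\epsilon}$. 4) For $q,\log p\gg\log n$ we find the exact boundary over all ways of ranking the response, and a distribution-free procedure that attains it.

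The main tool is that a Gaussian sample, listed in the order of its transport ranks, is a Gaussian matrix conditioned on a convex cone. Caffarelli's contraction theorem \cite{Caf} and integration by parts on the cone then control the dependence that the assignment creates. Several other ingredients are borrowed. The linearization of distances and the centering of distance matrices follow \cite{ZZYS,SR}. The value of a Gaussian assignment problem with independent entries was studied in \cite{MS}. The converse in 4) uses the standard information argument from correlation testing under communication constraints \cite{AC,HLPS,ST}, and random projection is used for that problem in \cite{ST}.

Section 2 gives the setting and the theorems. Section 3 checks the conditions for two grids and compares the boundaries. Section 4 discusses the scope of the results, and the appendix contains the proofs.

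\section{Methods}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $x_n\ll y_n$ means $x_n/y_n\to0$.

\subsection{Multivariate rank}

A \emph{grid} is a set of $n$ distinct points $h_1,\dots,h_n\in[0,1]^q$. Let $H$ be the $n\times q$ matrix with rows $H_k=h_k-n^{-1}\sum_lh_l$. The empirical ranks of the responses $\Ybf_1,\dots,\Ybf_n$ are the points $h_{\hat\sigma(i)}$, where the permutation $\hat\sigma$ maximizes $\sum_i\langle\Ybf_i,h_{\sigma(i)}\rangle$. We list the observations in \emph{grid order}, so that the $k$th one has response rank $h_k$. Let $\Ym$ be the $n\times q$ matrix of responses in the original order and $S$ the same matrix in grid order.

The population rank map is the gradient of a convex function that sends the law of $\Ybf$ to the uniform law on $[0,1]^q$. For $\Ybf\sim N(0,I_q)$ it applies $\Phi$ to each coordinate.

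\subsection{Multivariate rank distance correlation}

The score $\omega_j$ is the squared distance correlation between the population ranks of the scalar predictor $X_j$ and of $\Ybf$. Let $r_{j1},\dots,r_{jn}$ be the ordinary ranks of the observed values of $X_j$, in grid order, and let $J=I-\one\one^\top/n$. The sample score of \cite{ZF} is
\begin{equation}\label{score}
\hat\omega_j=\frac{\langle A_j,B_0\rangle}{\|A_j\|_F\|B_0\|_F},\qquad
A_j=-J\Big(\frac{|r_{jk}-r_{jl}|}{n+1}\Big)_{k,l}J,\qquad B_0=-J\big(\|h_k-h_l\|\big)_{k,l}J .
\end{equation}
The denominator is nonrandom and does not depend on $j$. MrDc-SIS keeps either the set $\{j:\hat\omega_j\geqslant cn^{-\kappa}\}$ or a given number of predictors with the highest scores, such as $[n/\log n]$.

\subsection{The screening model}

We observe $n$ independent copies of
\begin{equation}\label{model}
\Ybf\sim N(0,I_q),\qquad X_{j_0}=\rho\,\theta^\top\Ybf+\sqrt{1-\rho^2}\,\varepsilon_{j_0},\qquad X_j=\varepsilon_j\quad(j\ne j_0),
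\end{equation}
where $\varepsilon_1,\dots,\varepsilon_p$ are standard normal, independent of each other and of $\Ybf$. Only $X_{j_0}$ is active, and all other population scores are zero. The quantities $p,q,\rho$ may depend on $n$. Except in Section \ref{sec:all}, we assume $0<\rho\leqslant\rho_0$ for a fixed $\rho_0<1$.

Unless it is declared fixed, $\theta$ is drawn once from the uniform law on the unit sphere, and probabilities include this draw. Thus a failure statement holds for some fixed $\theta$. A statement that the active predictor ranks first holds for every fixed $\theta$ if the response is randomly rotated before ranking. We write $E$ for expectation given $\theta$, and $E_\theta$ for the average over $\theta$.

\begin{proposition}\label{pop}
In model \eqref{model}, if $q\to\infty$ and $\rho\to0$, then $\omega_{j_0}=\{c_0+o_P(1)\}\rho^2/\sqrt q$, where $c_0=3\sqrt{30}/(2\pi^2)$.
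\end{proposition}

\subsection{Theoretical properties}

The first result places no condition on the grid.

\begin{theorem}[Limit of sure screening]\label{thm1}
In model \eqref{model}, for every grid, $n\geqslant2$ and $q\leqslant n$,
\begin{equation}\label{every}
E_\theta E\,\hat\omega_{j_0}\leqslant C\big(\rho^2\sqrt{\log n}/q+n^{-1/2}\big),
\end{equation}
where $C$ depends only on $\rho_0$. Let $c>0$, $0<\kappa<1/2$, $q\to\infty$ and $q\ll n^{2\kappa}$. For every sequence of grids there are nonrandom $\rho$ and $\theta$ such that, for large $n$ and an absolute constant $C_0$,
\[
\omega_{j_0}\geqslant2cn^{-\kappa}\quad\text{and}\quad \Pr(\hat\omega_{j_0}\geqslant cn^{-\kappa})\leqslant C_0\sqrt{(\log n)/q}+o(1).
\]
\end{theorem}

These laws satisfy the signal condition of \cite{ZF}. To obtain exact results we need the grid to resemble the uniform law.

\begin{condition}[Regular grid]\label{reg}
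We have $q\to\infty$, $q\ll n$, and
\begin{enumerate}[(a)]
\item $\|12H^\top H/n-I_q\|\to0$;
\item $n^{-2}\sum_{k\ne l}(\|h_k-h_l\|^2-q/6)^4=O(q^2)$;
\item for each large $n$, either $q\leqslant\sqrt n$ or $\min_{k\ne l}\|h_k-h_l\|^2\geqslant q/7$.
\end{enumerate}
\end{condition}

\begin{condition}[Separated grid]\label{sep}
$\min_{k\ne l}\|h_k-h_l\|^2\geqslant\{1-o(1)\}q/6$.
\end{condition}

\begin{remark}
A \emph{Monte Carlo grid} consists of independent uniform points, independent of the data. With probability tending to one it is regular if $1\ll q\ll n$, and separated if $q\gg\log n$. The Sobol' grid is regular if $1\ll q\leqslant n^{1/7}$. See Section 3.
\end{remark}

Define
\[
M=ES,\qquad e_n=\frac{4\pi\|H^\top M\|_F^2}{n^2q},\qquad a_n=\min\Big(1,\frac{\log n}{q}\Big).
\]
The number $e_n$ depends only on the grid. It is the fraction of the signal that survives ranking.

\begin{theorem}[Shrinkage of the score]\label{thm2}
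In model \eqref{model} under Condition \ref{reg}, there is a number $b_n\asymp\sqrt q/n$, depending only on the grid, such that the following hold.
\begin{enumerate}[(a)]
\item $\hat\omega_{j_0}=b_n+O_P(a_n\rho^2/\sqrt q+1/n)$.
\item If $\rho^2\log n\to0$, then $\hat\omega_{j_0}=b_n+\{e_n+o_P(a_n)\}\,\omega_{j_0}+O_P(1/n)$.
\item For some $c_1>0$ and large $n$, $\;c_1\log q\leqslant qe_n\leqslant\{2\pi/3+o(1)\}\log n$. If Condition \ref{sep} also holds, then
\[
e_n\sim\frac{2\pi\log n}{3q}.
\]
For a Monte Carlo grid with $q\ll\log n$, we have $e_n\geqslant1-o_P(1)$.
\end{enumerate}
\end{theorem}

By the last assertion, a weak signal in a random direction loses nothing when $1\ll q\ll\log n$. So $\log n$ is the right order in Theorem \ref{thm1}. Above that order one may lower the threshold or keep the highest scores. The next theorem says how far this helps.

\begin{theorem}[Boundary for rank consistency]\label{thm3}
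In model \eqref{model}, assume Condition \ref{reg} and
\begin{equation}\label{prange}
\log n\ll\log p\ll\min(\sqrt n,\;q/\log^2n).
\end{equation}
Then the largest and the $n$th largest inactive scores both equal $b_n+\{2+o_P(1)\}\sqrt{\log p}/n$. Put
\[
\rho_*^2=\frac{2\pi}{\sqrt{30}}\,\frac{q^{3/2}\sqrt{\log p}}{n\log n}.
\]
If Condition \ref{sep} holds and $\rho^2\log n\to0$, then with probability tending to one
\begin{enumerate}[(a)]
\item $\hat\omega_{j_0}$ is the highest score when $\liminf\rho^2/\rho_*^2>1$;
\item $\hat\omega_{j_0}$ is not among the $n$ highest scores when $\limsup\rho^2/\rho_*^2<1$.
\end{enumerate}
If $\rho^2/\rho_*^2\to0$, then (b) needs neither Condition \ref{sep} nor $\rho^2\log n\to0$.
\end{theorem}

\subsection{The choice of a ranking}\label{sec:all}

One might hope to remove the loss with another grid, cost function or statistic. Call a screening rule a \emph{rank procedure} if it uses the responses only through one permutation $\sigma=\sigma(\Ym)$ of $\{1,\dots,n\}$ and returns a set $\hat{\mathcal D}$ of at most $n$ predictors. The measurable map $\sigma$ is arbitrary and the predictors may be used in full. Both steps may share external randomness.

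Here is one such procedure. Choose $k$ with $\log n\ll k\ll\min(q,\log p,n)$ and a uniformly random $q\times k$ matrix $O$ with orthonormal columns. Rank the vectors $O^\top\Ybf_i$ on a regular, separated grid in $[0,1]^k$. Replace the values of each $X_j$ by a fresh standard normal sample with the same ordering, as in \cite{BD}, and list it in grid order as $\hat x_j\in\R^n$. The score of $X_j$ is $\|P_H\hat x_j\|^2$, where $P_H$ projects on the column space of $H$. It is exactly $\chi^2_k$ for any continuous $X_j$ independent of $\Ybf$.

\begin{theorem}[Boundary for all rank procedures]\label{thm4}
Consider model \eqref{model} with $0<\rho\leqslant1$ and $p>n$.
\begin{enumerate}[(a)]
\item If $j_0$ is uniform on $\{1,\dots,p\}$, independently of $\theta$, then every rank procedure satisfies
\[
\Pr(j_0\in\hat{\mathcal D})\leqslant\frac{\rho^2(n\log n)/q+\log2}{\log(p/n)}.
\]
\item If $q\gg\log n$, $\log p\gg\log n$ and $\liminf\rho^2n\log n/(q\log p)>1$, then the procedure above ranks $X_{j_0}$ first with probability tending to one, uniformly over fixed $\theta$ and $j_0$.
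\end{enumerate}
\end{theorem}

For $q,\log p\gg\log n$, sure screening from ranks is therefore possible above $\rho^2=q\log p/(n\log n)$ and impossible below it.

\section{Examples}

\begin{example}[Monte Carlo grid]
Condition \ref{reg}(a) follows from the covariance bound for sub-Gaussian rows \cite[Theorem 4.6.1]{Ver}, since $q\ll n$. The variable $(\|h_1-h_2\|^2-q/6)^4/q^2$ has a bounded second moment, so Chebyshev's inequality for U-statistics gives (b). By Hoeffding's inequality and a union bound, all squared distances exceed $q/6-2\sqrt{q\log n}$ with probability tending to one. This gives (c), and Condition \ref{sep} when $q\gg\log n$.
\end{example}

\begin{example}[Sobol' grid]
Take the first $n$ Sobol' points, with primitive polynomials in order of degree and any admissible direction numbers. Any $s\leqslant4$ coordinates form a $(t,s)$-sequence with $t$ at most the sum of their degrees, and such a sequence has star discrepancy $O(2^t\log^sn/n)$ \cite[Chapters 5 and 8]{DP}. The degrees are at most $\{1+o(1)\}\log_2q$. By the Koksma--Hlawka inequality, each monomial of bounded degree in at most four coordinates is integrated with error $\eta\leqslant q^{4+o(1)}\log^4n/n$. The left side of (a) is then $O(q\eta)$. Expanding the fourth power shows that the left side of (b) is $O(q^2+q^4\eta)$. Hence Condition \ref{reg} holds for $1\ll q\leqslant n^{1/7}$.
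\end{example}

\begin{example}[Polynomial growth]
Let $q\asymp n^\nu$, $\log p\asymp n^\xi$ and $\rho^2=n^{\nu/2-\kappa}$, where $0<\nu<1$, $0<\xi<\min(\nu,1/2)$ and $\kappa>\nu/2$. Then $\omega_{j_0}$ has order $n^{-\kappa}$, and the active predictor ranks first in the following ranges.
\begin{center}
\begin{tabular}{ll}
\toprule
MrDc-SIS on a Monte Carlo grid, or on a Sobol' grid if $\nu<1/7$ & $\kappa<1-\nu-\xi/2$\\
Best rank procedure & $\kappa<1-\nu/2-\xi$\\
A procedure using the raw responses & $\kappa<1-\xi/2$\\
\bottomrule
\end{tabular}
\end{center}
In the first two rows screening fails if the inequality is strictly reversed. These rows follow from Theorems \ref{thm2}--\ref{thm4}, because $e_n\asymp(\log n)/q$ when $\log q\asymp\log n$. For the last row, let $x_j\in\R^n$ hold the values of $X_j$ in the original order. Given $x_j$, the vector $\Ym^\top x_j/\|x_j\|$ is $N(0,I_q)$ if $j\ne j_0$ and $N(\rho\|x_j\|\theta,I_q-\rho^2\theta\theta^\top)$ if $j=j_0$. Its norm identifies $j_0$ once $n\rho^2\gg\sqrt{q\log p}+\log p$.
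\end{example}

\section{Discussion}

In model \eqref{model}, a growing response costs MrDc-SIS in two ways. A rank carries at most $\log n$ nats about $q$ coordinates, and no ranking avoids this. In addition, a grid that fills the cube spreads the null variation over $q$ directions. This costs a further factor of order $\sqrt{q/\log p}$ in $\rho^2$, which projection removes.

The negative results apply to any class of laws containing \eqref{model}. The positive results are proved only for that model, and Theorem \ref{thm3}(a) only for $\rho^2\log n\to0$. For Sobol' grids we have not found the constant, nor the boundary beyond $q=n^{1/7}$, although Theorems \ref{thm1} and \ref{thm4}(a) need no regularity. The limit of $e_n$ for $q\asymp\log n$ is also left open. We have not studied how quickly the asymptotic constants are approached.

\section*{Appendix}

Constants $C,c'>0$ may change from line to line. They depend only on $\rho_0$ and, where it is assumed, on the constants in Condition \ref{reg}. Scalar functions act entrywise, $\gamma$ is the standard Gaussian law, and $\ell=na_n$. We use the Gaussian Poincar\'e inequality in $L^2$ and $L^4$, Gaussian concentration, and the following published results.

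\begin{lemma}\label{tools}
\begin{enumerate}[(a)]
\item \cite{Caf} If $\mu$ has a log-concave density with respect to $\gamma$, the quadratic optimal map from $\gamma$ to $\mu$ is 1-Lipschitz.
\item \cite{Tal96} The quadratic Wasserstein distance satisfies $\mathcal W_2^2(\mu,\gamma)\leqslant2\KL(\mu\|\gamma)$.
\item \cite[Section 5.2]{BGL} If $Z\sim\gamma$ is independent of $W$, then $\KL(\rho W+\sqrt{1-\rho^2}Z\,\|\,\gamma)\leqslant\rho^2\KL(W\|\gamma)$.
\item \cite[Theorem 6.2.1]{Ver} If $\zeta$ has independent centered entries in $[-1,1]$ and $G$ has zero diagonal, then $\Pr(|\zeta^\top G\zeta|>y)\leqslant2\exp\{-c'\min(y^2/\|G\|_F^2,\,y/\|G\|)\}$.
\item \cite{Tal95} Let $\psi_1,\dots,\psi_n$ be independent elements of the unit ball of a Hilbert space. A convex function of them that is $\Lambda$-Lipschitz in the product Hilbert norm deviates from its median by more than $y$ with probability at most $4e^{-y^2/(16\Lambda^2)}$.
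\end{enumerate}
\end{lemma}

For a symmetric $q\times q$ matrix $G$ we have
\begin{equation}\label{sphere}
E_\theta\,\theta^\top G\theta=\tr G/q,\qquad E_\theta|\theta^\top G\theta|\leqslant\|G\|_*/q,\qquad \Var_\theta(\theta^\top G\theta)\leqslant2\|G\|_F^2/q^2 .
\end{equation}

Put $W=S\theta$, $m=EW=M\theta$ and $\Delta=I_n-\Cov(W)$. The entries of $W$ are a rearrangement of an independent standard normal sample. The next lemma measures how far the rearrangement is from leaving them independent.

\begin{lemma}\label{sorted}
\begin{enumerate}[(a)]
\item We can write $W=\tau(Z)$ with $Z\sim N(0,I_n)$ and $\tau$ 1-Lipschitz, so that $\ell_\theta=E\|W-Z\|^2$ satisfies $E_\theta\ell_\theta\leqslant2\ell$. Also $\|M\|^2\leqslant n$, $\|M\|_F^2\leqslant2q\ell$, $0\preceq\Delta\preceq I$ and $\tr\Delta=\|m\|^2\leqslant\ell_\theta$.
\item Let $G$ be symmetric with zero diagonal, and let $f_1,f_2$ have Gaussian mean zero and Lipschitz constants $L_1,L_2$. Then $|Ef_1(W)^\top Gf_2(W)|\leqslant2L_1L_2\|G\|\ell_\theta$.
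\item Under Condition \ref{reg}, $E_\theta\tr(H^\top\Delta H)=o(n\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the convex cone
\[
\mathcal C=\{y\in\R^{n\times q}:\langle H-\pi H,y\rangle\geqslant0\text{ for every permutation matrix }\pi\}.
\]
The grid points are distinct, so almost surely exactly one row permutation of $\Ym$ lies in $\mathcal C$, namely $S$. Hence $S$ has density $n!\,1_{\mathcal C}$ with respect to $\gamma$. By Pr\'ekopa's theorem, $W$ also has a log-concave density with respect to $\gamma$. Let $\tau$ be the map from Lemma \ref{tools}(a).

Lemma \ref{tools}(b) couples $S$ to a standard Gaussian matrix at mean squared distance at most $2\log n!$. Multiplying both matrices by $\theta$ gives $E_\theta\ell_\theta\leqslant2(n\log n)/q$. Since $E\|W\|^2=n$, the independent coupling gives $\ell_\theta\leqslant2n$, and we also get $\|m\|^2\leqslant n$ and $\tr\Delta=\|m\|^2$. Jensen's inequality gives $\|m\|^2\leqslant\ell_\theta$, and averaging over $\theta$ bounds $\|M\|_F^2$. The Poincar\'e inequality gives $\Cov(W)\preceq I$.

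(b) The matrix $\Gamma=I-\nabla\tau(Z)$ is symmetric and positive semidefinite. Gaussian integration by parts and $E\|W\|^2=n$ give $E\tr\Gamma=n-EZ^\top W=\ell_\theta/2$. Let $Z^t=tZ+\sqrt{1-t^2}Z'$, with $Z'$ an independent copy of $Z$. For $k\ne l$, the Gaussian covariance identity gives
\[
Ef_1(Z_k)f_2(W_l)=-\int_0^1E\{f_1'(Z^t_k)f_2'(W_l)\Gamma_{kl}\}\,dt .
\]
Multiply by $G_{kl}$ and sum. The matrix $\diag(f_1'(Z^t))\,G\diag(f_2'(W))$ has norm at most $L_1L_2\|G\|$, so $|Ef_1(Z)^\top Gf_2(W)|\leqslant L_1L_2\|G\|\ell_\theta/2$. The same holds with $f_1$ and $f_2$ exchanged. As $Ef_1(Z)^\top Gf_2(Z)=0$, the quantity to be bounded is the sum of these two terms and
\[
E\{f_1(W)-f_1(Z)\}^\top G\{f_2(W)-f_2(Z)\},
\]
whose absolute value is at most $L_1L_2\|G\|\ell_\theta$.

(c) If $q\leqslant\sqrt n$, then $\tr(H^\top\Delta H)\leqslant\|H\|_F^2\leqslant nq=o(n\ell)$. Otherwise all squared distances are at least $q/7$. Let $N(y)=HH^\top(y-M)$, with rows $N_k(y)$, and define
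\[
\lambda(y)=\frac{28}{q}\max_{k,l}|\langle N_k(y),H_l\rangle|,\qquad V(y)=N(y)+\lambda(y)H .
\]
If $\pi$ moves $s$ indices, then $\langle H-\pi H,H\rangle=\|H-\pi H\|_F^2/2\geqslant sq/14$, while $|\langle H-\pi H,N\rangle|\leqslant sq\lambda/14$. Thus the Lipschitz field $V$ takes values in $\mathcal C$, and so has a nonpositive outward component on each facet. The divergence theorem gives $E\dv V(S)\leqslant E\langle V(S),S\rangle$, that is,
\begin{equation}\label{ibp}
q\|H\|_F^2-E\|H^\top(S-M)\|_F^2\leqslant E\{\lambda(S)\langle H,S\rangle\}-E\langle\nabla\lambda(S),H\rangle .
\end{equation}
The left side is $qE_\theta\tr(H^\top\Delta H)$. We have $\|H\|^2\leqslant Cn$ and $\|H_k\|^2\leqslant q$, so
\[
|\langle\nabla\lambda,H\rangle|\leqslant(28/q)\max_{k,l}|H_k^\top H^\top HH_l|\leqslant Cn.
\]
Each $\langle N_k(S),H_l\rangle$ is a centered linear functional of $S$ with norm at most $Cq\sqrt n$. By Lemma \ref{tools}(a) applied to $S$, and Gaussian concentration, $E\lambda(S)^2\leqslant Cn\log n$. Likewise $E\langle H,S\rangle^2\leqslant\|H\|_F^2(1+\|M\|_F^2)\leqslant Cn^2q\log n$. The right side of \eqref{ibp} is therefore at most $Cn^{3/2}q^{1/2}\log n=Cqn\ell\sqrt{q/n}$. Since $q\ll n$, the claim follows.
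\end{proof}

\begin{lemma}\label{linear}
Assume Condition \ref{reg}. Let $\beta=\sqrt{6/q}$, and let $K$ be $HH^\top$ with its diagonal set to zero. There is a symmetric matrix $B=\beta K+F$ with zero diagonal and zero row sums such that
\[
\|F\|_F\leqslant C\beta n,\qquad\|B\|\leqslant C\beta n,\qquad\|B\|_F^2\sim\|\beta K\|_F^2\sim n^2/24 .
\]
Moreover, for nonrandom $b_n\asymp\sqrt q/n$ and $d_n\sim\sqrt{540}/n^2$, uniformly in $j$ and in the data,
\begin{equation}\label{reduce}
\hat\omega_j=b_n+d_nT_j+O(1/n),\qquad T_j=-\sum_{k,l}B_{kl}\frac{|r_{jk}-r_{jl}|}{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
In the space of symmetric matrices with zero diagonal, let $\Pi$ be the orthogonal projection on those with zero row sums. Its kernel consists of the matrices $C_v$ with off-diagonal entries $v_k+v_l$, and $\|C_v\|_F^2\geqslant2(n-2)\|v\|^2$. Since $\langle C_v,K\rangle=2v^\top K\one$ and the row sums of $K$ are $-\|H_k\|^2$, we have $\|K-\Pi K\|_F\leqslant Cq$.

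For $k\ne l$ put $\delta_{kl}=\|h_k-h_l\|^2-q/6$ and $D_{kl}=\beta^{-1}-\|h_k-h_l\|$, and put $D_{kk}=0$. Elementary bounds on $\sqrt{1+x}$, valid for all $x\geqslant-1$, give
\begin{equation}\label{taylor}
|D_{kl}|\leqslant\beta|\delta_{kl}|,\qquad|D_{kl}+\beta\delta_{kl}/2|\leqslant\beta^3\delta_{kl}^2/2 .
\end{equation}
Set $B=\Pi D$. The matrix with off-diagonal entries $-\delta_{kl}/2$ differs from $K$ by some $C_v$. Hence Condition \ref{reg}(b) gives $\|B-\beta K\|_F\leqslant C\beta^3nq+C\beta q\leqslant C\beta n$. Condition \ref{reg}(a) gives $\|K\|\leqslant Cn$ and $\|K\|_F^2\sim n^2q/144$. This proves the norm estimates.

Write $D=B+C_v$. By \eqref{taylor}, $\|D\|_F\leqslant Cn$, so $\|v\|\leqslant C\sqrt n$. Now $B_0=B-2J\diag(v)J+J/\beta$. It follows that $\|B_0\|_F=\|B\|_F+O(\sqrt{nq})\sim n/\sqrt{24}$. The entries of $A_j$ are bounded, so $\langle A_j,B_0\rangle=T_j+\tr A_j/\beta+O(n)$. Finally, $\tr A_j\sim n/3$ and $\|A_j\|_F^2\sim2n^2/45$ by Riemann sums, and neither depends on the data. Substitution in \eqref{score} gives \eqref{reduce}.
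\end{proof}

We fix some further notation. For a given predictor, let $U_1,\dots,U_n$ be the values of $\Phi(X_j)$ in grid order, and let
\[
\zeta_k(u)=1\{U_k\leqslant u\}-u,\qquad\psi_k=\sqrt2\,\zeta_k\in L^2[0,1].
\]
Then $\|\psi_k\|\leqslant1$, and $\langle\psi_k,\psi_l\rangle$ is the kernel $-|U_k-U_l|$ doubly centered under the uniform law. Its second moment for independent uniform arguments is $2/45$. For the active predictor, given $W$, the $\zeta_k(u)$ are independent with means $g_u(W_k)$, where
\[
g_u(w)=\Phi\Big(\frac{\Phi^{-1}(u)-\rho w}{\sqrt{1-\rho^2}}\Big)-u=-\alpha_uw+f_u(w),\qquad\alpha_u=\rho\,\varphi(\Phi^{-1}(u)).
\]
The functions $g_u$, $f_u$ and $f_u'$ have Gaussian mean zero, and $|g_u''|\leqslant C\rho^2$. Thus, uniformly in $u$,
\begin{equation}\label{gfacts}
|g_u'|\leqslant C\rho,\qquad|f_u'(w)|\leqslant C\min\{\rho,\rho^2(1+|w|)\}.
\end{equation}
Also $2\int_0^1\alpha_u^2du=c_*\rho^2$, where $c_*=2\int\varphi^3=1/(\pi\sqrt3)$.

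\begin{proof}[\textbf{\upshape Proof of Proposition \ref{pop}}]
Let $R=\Phi(\Ybf)-\one/2$ and $\beta=\sqrt{6/q}$, and let primes denote an independent copy. By the expansion \eqref{taylor}, the doubly centered version of $-\|R-R'\|$ is $b=\beta\langle R,R'\rangle+b_1$ with $Eb_1^2\leqslant C\beta^2$. So $Eb^2\to1/24$, and the integral operator with kernel $b$ has norm at most $C\beta$. The squared rank distance covariance is
\[
2\int_0^1E\{g_u(\theta^\top\Ybf)g_u(\theta^\top\Ybf')\,b\}\,du .
\]
By \eqref{gfacts} and the Poincar\'e inequality, $f_u$ has Gaussian $L^2$ norm at most $C\rho^2$. Also $E(R\,\theta^\top\Ybf)=\theta/(2\sqrt\pi)$. The last display therefore equals
\[
c_*\rho^2\{\beta/(4\pi)+\theta^\top G\theta\}+O(\beta\rho^3),\qquad G=E(b_1\Ybf\Ybf'^\top).
\]
Bessel's inequality gives $\|G\|_F\leqslant C\beta$, so $\theta^\top G\theta=O_P(\beta/\sqrt q)$ by \eqref{sphere}. Dividing by $\{(2/45)Eb^2\}^{1/2}$ yields
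\begin{equation}\label{omega}
\omega_{j_0}=\{1+o_P(1)\}\sqrt{540}\,c_*\rho^2\beta/(4\pi),
\end{equation}
which is the assertion.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm1}}]
Uniform order statistics have variance at most $1/n$. Hence $A_{j_0}$ is within expected Frobenius distance $C\sqrt n$ of $J\{2\int\zeta(u)\zeta(u)^\top du\}J$. Since $B_0$ is nonrandom and $\|A_{j_0}\|_F\geqslant c'n$, the Cauchy--Schwarz inequality gives
\[
E_\theta E\hat\omega_{j_0}\leqslant Cn^{-1}\sup_u\|E_\theta E\,\zeta(u)\zeta(u)^\top\|_F+Cn^{-1/2}.
\]
Fix $u$ and let $\mu_\theta=Eg_u(W)$. By Lemma \ref{sorted}(a) and the Poincar\'e inequality, $\Cov\{g_u(W)\}\preceq C\rho^2I$. Therefore $\Cov\{\zeta(u)\}\preceq CI$, and this covariance has Frobenius norm at most $C\sqrt n$.

It remains to bound $G=E_\theta\mu_\theta\mu_\theta^\top$. As $\mu_\theta=E\{g_u(W)-g_u(Z)\}$, we have $\tr G\leqslant C\rho^2(n\log n)/q$. Let $\Theta$ be an orthogonal matrix with columns $\theta_1,\dots,\theta_q$. Permuting rows preserves the operator norm, so for a unit vector $v$,
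\[
\sum_s(v^\top\mu_{\theta_s})^2\leqslant E\|g_u(S\Theta)\|^2=E\|g_u(\Ym\Theta)\|^2\leqslant C\rho^2n .
\]
The last step holds because $q\leqslant n$ and the entries of $g_u(\Ym\Theta)$ are independent, centered and $C\rho$-sub-Gaussian \cite[Theorem 4.4.5]{Ver}. Averaging over $\Theta$ gives $\|G\|\leqslant C\rho^2n/q$. Now $\|G\|_F^2\leqslant\|G\|\tr G$ proves \eqref{every}.

Take $\rho^2=3cn^{-\kappa}\sqrt q/c_0$, which tends to zero. By Proposition \ref{pop}, the set of $\theta$ with $\omega_{j_0}\geqslant2cn^{-\kappa}$ has measure above $1/2$ for large $n$. For some $\theta$ in this set, $E\hat\omega_{j_0}$ is at most twice the bound \eqref{every} with $\rho_0=1/2$. Since $\hat\omega_{j_0}\geqslant0$ and $\kappa<1/2$, Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of (a) and (b) in Theorem \ref{thm2}}]
Put $\Sigma=\rho^2\beta n\ell$, so that $d_n\Sigma\asymp a_n\rho^2/\sqrt q$. Note that $\ell\to\infty$.

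\emph{Step 1: an integral representation.} Let $Q(u)=\zeta(u)^\top B\zeta(u)$. The points $U_k$ cut $[0,1]$ into intervals of lengths $s_0,\dots,s_n$. Since $B\one=0$, the function $Q$ has a constant value $Q_t$ on the $t$th interval, and $Q_0=Q_n=0$. Writing $|r_k-r_l|=\sum_t(1\{r_k\leqslant t\}-1\{r_l\leqslant t\})^2$ gives
\begin{equation}\label{integral}
T_{j_0}=\frac2{n+1}\sum_{t=0}^nQ_t=2\int_0^1Q(u)\chi(u)\,du,
\end{equation}
where $\chi=1/\{(n+1)s_t\}$ on the $t$th interval. The $s_t$ are ordinary uniform spacings, so $E\int\chi^{4/3}=E\{(n+1)s_0\}^{-1/3}\leqslant C$. Also $\chi$ is a probability density, and it converges weakly to the uniform density, in probability, by the Glivenko--Cantelli theorem.

\emph{Step 2: fluctuations.} Write $g=g_u(W)$ and $\zeta(u)=g+\eta$. The diagonal of $B$ vanishes, so $\bar Q(u):=EQ(u)=Eg^\top Bg$, and
\[
Q(u)-\bar Q(u)=\eta^\top B\eta+2\eta^\top Bg+(g^\top Bg-Eg^\top Bg).
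\]
By Lemma \ref{tools}(d), applied given $W$, the first term has $L^4$ norm at most $C\|B\|_F$. Each of the other two has $L^4$ norm at most $C(E\|Bg\|^4)^{1/4}$. For the second this is Hoeffding's inequality given $W$. For the third it is the $L^4$ Poincar\'e inequality in $Z$. Applying that inequality also to each coordinate of $Bg$ gives
\[
(E\|Bg\|^4)^{1/4}\leqslant\|B\|\,\|Eg\|+C\rho\|B\|_F\leqslant C\rho\beta n\sqrt{\ell_\theta}+Cn .
\]
Now $\rho\beta n\sqrt\ell=\sqrt{\beta n\Sigma}\leqslant n+\beta\Sigma$ and $\beta\to0$. H\"older's inequality in \eqref{integral} therefore yields
\begin{equation}\label{meanonly}
T_{j_0}=2\int_0^1\bar Q(u)\chi(u)\,du+O_P(n)+o_P(\Sigma).
\end{equation}
Lemma \ref{sorted}(b) gives $\sup_u|\bar Q(u)|\leqslant C\rho^2\beta n\ell_\theta=O_P(\Sigma)$. With \eqref{reduce}, this proves (a).

\emph{Step 3: removing the nonlinear part.} Let $f_u^\circ$ have Gaussian mean zero and derivative $f_u'(w)1\{|w|\leqslant2\sqrt{\log n}\}$. Its Lipschitz constant is at most $C\rho^2\sqrt{\log n}=o(\rho)$. The Poincar\'e inequality bounds the Gaussian second moment of $f_u-f_u^\circ$ by $C\rho^2/n^2$. As $W$ is a rearranged normal sample,
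\[
E\|(f_u-f_u^\circ)(W)\|^2\leqslant C\rho^2/n,\qquad E\|g\|^2\leqslant C\rho^2n .
\]
So replacing $f_u$ by $f_u^\circ$ changes $\bar Q(u)$ by at most $C\rho^2\|B\|=o(\Sigma)$. Lemma \ref{sorted}(b) bounds the terms that contain $f_u^\circ$. Uniformly in $u$, we obtain
\begin{equation}\label{Qbar}
\bar Q(u)=\alpha_u^2\,EW^\top BW+o_P(\Sigma).
\end{equation}

\emph{Step 4: the linear part.} Since $\tr B=0$, we have $EW^\top BW=\langle B,mm^\top-\Delta\rangle$. Insert $B=\beta HH^\top-\beta\diag(\|H_k\|^2)+F$. The diagonal matrix contributes at most $2\beta q\ell_\theta$ in absolute value, and $|\langle F,\Delta\rangle|\leqslant C\beta n\sqrt{\ell_\theta}$. Both are $o_P(\beta n\ell)$, and so is $\beta\tr(H^\top\Delta H)$ by Lemma \ref{sorted}(c). Next,
\[
\|M\|\,\|M\|_F/q\leqslant\ell\sqrt{2/\min(q,\log n)}=o(\ell).
\]
By \eqref{sphere}, $E_\theta|m^\top Fm|\leqslant\|F\|_F\|M\|\|M\|_F/q=o(\beta n\ell)$. In the same way $\|H^\top m\|^2$ has standard deviation at most $\sqrt2\|H\|^2\|M\|\|M\|_F/q=o(n\ell)$. Its mean is $\|H^\top M\|_F^2/q$. Thus
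\begin{equation}\label{Hm}
\|H^\top m\|^2=\frac{n^2}{4\pi}\{e_n+o_P(a_n)\},\qquad EW^\top BW=\frac{\beta n^2}{4\pi}\{e_n+o_P(a_n)\}.
\end{equation}
Here $e_n\leqslant Ca_n$ by Lemma \ref{sorted}(a). Step 1 gives $2\int\alpha_u^2\chi(u)du=\{c_*+o_P(1)\}\rho^2$. Combining this with \eqref{meanonly}--\eqref{Hm},
\[
T_{j_0}=\frac{c_*\rho^2\beta n^2}{4\pi}\{e_n+o_P(a_n)\}+O_P(n).
\]
Part (b) now follows from \eqref{reduce} and \eqref{omega}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of (c) in Theorem \ref{thm2}}]
The upper bound follows from $\|H\|^2\sim n/12$ and $\|M\|_F^2\leqslant2n\log n$. For the lower bounds we use
\[
e_n\geqslant\frac{4\pi\Psi^2}{n^2q^2},\qquad\Psi=\tr(H^\top M)=E\max_\sigma\sum_i\langle\Ybf_i,h_{\sigma(i)}\rangle .
\]
Let each observation in turn take the best unused grid point. It is independent of the unused set, so its expected gain is nonnegative. Suppose that set contains $s$ points with pairwise squared distances at least $2v$. By the Sudakov--Fernique inequality, the expected gain is at least $\sqrt v$ times the expected maximum of $s$ independent standard normals, which is $\{1+o(1)\}\sqrt{2\log s}$ as $s\to\infty$. Under Condition \ref{sep}, summing over $s=1,\dots,n$ gives $\Psi\geqslant\{1-o(1)\}n\sqrt{(q\log n)/6}$. This matches the upper bound.

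Under Condition \ref{reg} alone, at most $Cn^2/q^2$ pairs have squared distance below $q/12$. By Tur\'an's theorem, any set of at least $n/2$ grid points contains $c'\min(n,q^2)\geqslant q$ points with no such pair. The first $n/2$ steps give $\Psi\geqslant c'n\sqrt{q\log q}$.

Finally, take a Monte Carlo grid with $q\ll\log n$. For a fixed integer $s$, divide the cube into $s^q=n^{o(1)}$ equal subcubes. Match the points $\Phi(\Ybf_i)$ to grid points in the same subcube where possible, and match the rest arbitrarily. The expected number left over is $O(\sqrt{ns^q})=o(n)$. Given the grid, therefore, $E\sum_i\|h_{\sigma(i)}-\Phi(\Ybf_i)\|^2\leqslant nq\{s^{-2}+o_P(1)\}$. The Cauchy--Schwarz inequality gives $\Psi\geqslant nq\{1/(2\sqrt\pi)-1/s-o_P(1)\}$. Since $s$ is arbitrary, $e_n\geqslant1-o_P(1)$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm3}}]
Let $L=\log p$. The inactive $T_j$ are independent and identically distributed. Fix one of them, $T$; its $U_k$ are independent and uniform. We first replace $T$ by a martingale, outside events of total probability $O(p^{-2})$.

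The variable $Q_t$ has the law of $Q(t/n)$ conditioned on exactly $t$ of the $U_k$ being at most $t/n$. That event has probability at least $1/(n+1)$. Since $\log n\leqslant L\leqslant q$, Lemma \ref{tools}(d) gives $\max_t|Q_t|\leqslant Cn\sqrt L$. The spacings $s_t$ are normalized independent exponentials and are independent of the $Q_t$. By Bernstein's inequality,
\[
\Big|T-2\int_0^1Q(u)\,du\Big|=2\Big|\sum_t\Big(\frac1{n+1}-s_t\Big)Q_t\Big|\leqslant C\sqrt{L/n}\,\max_t|Q_t|=o(n\sqrt L).
\]
By Lemma \ref{tools}(d) and Minkowski's inequality, $\int\zeta(u)^\top F\zeta(u)du$ has $r$th moment at most $(Cr\|F\|_F)^r$ for all $r\geqslant1$. With $r=L$, Markov's inequality bounds it by $CLn/\sqrt q=o(n\sqrt L)$. Thus $T=N+o(n\sqrt L)$, where
\[
N=\sum_k2\langle\psi_k,v_k\rangle,\qquad v_k=\beta\sum_{l<k}K_{kl}\psi_l .
\]

This is a sum of martingale differences. Let $\mathcal V$ be the sum of their conditional variances. Then $\varsigma^2:=E\mathcal V=(4/45)\|\beta K\|_F^2\sim n^2/270$. By dyadic splitting, the lower triangular part of $K$ is a sum of $\lceil\log_2n\rceil$ direct sums of submatrices of $K$, so its norm is at most $Cn\log n$. Hence $\sqrt{\mathcal V}$ is a seminorm of $(\psi_1,\dots,\psi_n)$ with Lipschitz constant at most $Cn\log n/\sqrt q$. The rows of $\beta K$ have norm at most $C\sqrt n$. For $\epsilon_n\to0$ slowly enough, Lemma \ref{tools}(e), applied to $\sqrt{\mathcal V}$ and to each $\|v_k\|$, shows that the event
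\[
\Omega=\big\{|\mathcal V-\varsigma^2|\leqslant\epsilon_n\varsigma^2,\ \max_k\|v_k\|\leqslant\epsilon_nn/\sqrt L\big\}
\]
satisfies $\Pr(\Omega^c)\leqslant Ce^{-c'\epsilon_n^2q/\log^2n}+Cne^{-c'\epsilon_n^2n/L}$. By \eqref{prange} we can arrange that $L^{-1}\log\Pr(\Omega^c)\to-\infty$.

Stop the sum just before $\|v_k\|$ exceeds $\epsilon_nn/\sqrt L$ or the accumulated conditional variance exceeds $(1+\epsilon_n)\varsigma^2$. Both rules are predictable. Call the stopped sum $N'$ and its accumulated variance $\mathcal V'$; on $\Omega$ they equal $N$ and $\mathcal V$. Fix $t\in\R$ and let $\lambda=t\sqrt L/\varsigma$. The increments of $\lambda N'$ are uniformly $o(1)$. So the sum $\Xi$ of their conditional log moment generating functions is $\{1+o(1)\}\lambda^2\mathcal V'/2$, uniformly, and $Ee^{\lambda N'-\Xi}=1$. This gives $\log Ee^{\lambda N'}\leqslant\{t^2/2+o(1)\}L$. That bound at $2t$ and the Cauchy--Schwarz inequality show that $\Omega^c$ contributes $o(1)$ to $Ee^{\lambda N'-\Xi}$. Hence $L^{-1}\log Ee^{\lambda N'}\to t^2/2$.

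The G\"artner--Ellis theorem now gives $\Pr(T>x\varsigma\sqrt{2L})=p^{-x^2+o(1)}$ for $0<x<\sqrt2$. With probability tending to one, no inactive $T_j$ exceeds this level if $x>1$, and more than $n=p^{o(1)}$ of them do if $x<1$. Since $d_n\varsigma\sqrt{2L}\sim2\sqrt L/n$, the first assertion follows from \eqref{reduce}.

Under Condition \ref{sep}, $e_nc_0\rho_*^2/\sqrt q\sim2\sqrt L/n$. Parts (a) and (b) follow from Theorem \ref{thm2}(b) and Proposition \ref{pop}. If $\rho^2/\rho_*^2\to0$, Theorem \ref{thm2}(a) alone gives $\hat\omega_{j_0}=b_n+o_P(\sqrt L/n)$, which proves the last assertion.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm4}}]
(a) Condition on the external randomness. Let $P$ be the law of $(j_0,\theta,\sigma,x_1,\dots,x_p)$, where $x_j\in\R^n$ holds the values of $X_j$ in the original order. Let $P_0$ be its law when $\rho=0$. Given $j_0$ and $\theta$, the divergence of $P$ from $P_0$ is the mutual information $I(\sigma;x_{j_0})$. Lemma \ref{tools}(c), applied given $\sigma$, bounds it by $\rho^2I(\sigma;\Ym\theta)$. For an orthonormal basis $\theta_1,\dots,\theta_q$ the vectors $\Ym\theta_s$ are independent, so
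\[
\sum_sI(\sigma;\Ym\theta_s)\leqslant I(\sigma;\Ym)\leqslant\log n!.
\]
Averaging over bases gives $\KL(P\|P_0)\leqslant\rho^2(n\log n)/q$. We have $P_0(j_0\in\hat{\mathcal D})\leqslant n/p$. Data processing for this event gives $P(j_0\in\hat{\mathcal D})\log(p/n)-\log2\leqslant\KL(P\|P_0)$, as required.

(b) Given $O$, the projected data follow model \eqref{model} in dimension $k$, with correlation $\tilde\rho=\rho\|O^\top\theta\|$ and direction $\tilde\theta=O^\top\theta/\|O^\top\theta\|$. For every fixed $\theta$, the direction $\tilde\theta$ is uniform and $\tilde\rho^2=\{1+o_P(1)\}\rho^2k/q$, with a joint law that does not depend on $\theta$. Let $\tilde x$ hold the values of the active predictor in grid order. Given $O$, it has mean $\tilde\rho M\tilde\theta$ and covariance at most $I_n$ by Lemma \ref{sorted}(a). By \eqref{Hm} and Theorem \ref{thm2}(c) in dimension $k$,
\[
\|P_HM\tilde\theta\|^2\geqslant\|H^\top M\tilde\theta\|^2/\|H\|^2=\{2+o_P(1)\}(n\log n)/k .
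\]
The empirical law of $n$ standard normals has expected squared $\mathcal W_2$ distance $O(\log\log n/n)$ from $N(0,1)$ \cite{BL}. Hence $E\|\hat x_{j_0}-\tilde x\|^2=O(\log\log n)$, and
\[
\|P_H\hat x_{j_0}\|\geqslant\{1-o_P(1)\}\sqrt{2\rho^2(n\log n)/q}-O_P(\sqrt k).
\]
On the other hand, Gaussian concentration gives $\max_{j\ne j_0}\|P_H\hat x_j\|\leqslant\sqrt k+\sqrt{2\log p}+O_P(1)$. Since $k\ll\log p$, the active predictor ranks first with probability tending to one.
\end{proof}

\end{document}
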